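# Convergence of the Gauss-Newton Algorithm from a Flat Start: Sharp Laws for Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Power system state estimators and power flow solvers run the Gauss-Newton algorithm from a flat start. This paper determines, up to constant factors, when that start is safe on all networks of a given size, and how many phasor measurement units (PMUs) make it safe otherwise. For angle estimation from complex line flows or lossless injections, the algorithm converges on every network with $N$ buses, whatever its topology and weights, if no line angle exceeds $cN^{-1/3}$. At $CN^{-1/3}$ it can converge to a wrong state. For line angles up to $\Delta$, on the order of $\Delta^3N$ PMUs suffice on every network and are necessary on some. When voltage magnitudes are also iterated, and known magnitudes are available near every bus, the two laws become $N^{-1/2}$ and $\Delta^2N$. The main tool is a quadratic inequality for electrical networks whose constant does not depend on the network.

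## I. Introduction

The state of a power grid is computed by solving a non-linear least squares problem with the Gauss-Newton algorithm [3]. When there are as many equations as unknowns, this is the Newton-Raphson power flow method [4]. Without an earlier estimate, the iteration begins at the *flat start*, where all angles are zero and all voltage magnitudes are one. The problem can have spurious local minima [6], as well as exact solutions that differ by circulating flows [7], so the start matters.

Li and Scaglione [1] distribute the iteration by gossiping. Their analysis requires a start in a Euclidean ball of radius about $2\sigma_{\min}/\omega$ around the solution, where $\sigma_{\min}$ is the smallest singular value of the Jacobian and $\omega$ is its Lipschitz constant. They propose to reach this ball by deploying PMUs, and [2] develops a placement criterion along these lines. However, the radius is of order $1/N$ on a path with unit weights, and unequal weights can make it arbitrarily small. Two questions remain. How close must the flat start really be, and how many PMUs does it need?

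Classical convergence conditions for load flow iterations also involve constants of the particular network [5]. The synchronization literature gives conditions for a solution to exist [10], [11], [13], and other iterations that find it [12]. A key quantity there is the $\ell_\infty$ norm $\gamma$ of the cutset projection [11]. For line flow measurements it immediately gives convergence for line angles below $\sqrt{6/\gamma}$. This is useful when $\gamma$ is small, but $\gamma$ can be of order $N$, and the resulting $N^{-1/2}$ is not sharp. Guzel, McRae and Zhang [8], [9] replace the flat start with a spectral initialization, with guarantees in terms of the observability margin. To our knowledge, no sharp result is known for the flat start itself.

We answer both questions in the worst case over all topologies and weights. Let $\Delta$ bound the line angles and, when magnitudes are iterated, their deviations from one.

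| Iterated variables | Largest safe $\Delta$ without PMUs | PMUs needed for larger $\Delta$ |
|---|---|---|
| Angles (Theorem 3) | $\Theta(N^{-1/3})$ | $\Theta(\Delta^3N)$ |
| Angles and magnitudes (Theorem 4) | $\Theta(N^{-1/2})$ | $\Theta(\Delta^2N)$ |

There are no logarithmic losses, and the convergence rates do not depend on the size of the network. One placement serves all states within the bound. The lower bounds show that the flat start can fail even when every bus angle is arbitrarily close to zero.

The upper bounds rest on a seminorm in which squaring the response of a network has a universal constant (Theorem 2). Controlling a quadratic non-linearity through expected quadratic variation is an idea from backward stochastic equations [14], with an analytic counterpart in [15]. It does not apply directly here, because a random walk can spend arbitrarily long among strong lines. We therefore stop the walk on random sparse sets of buses and compare the stopped walk with electrical currents.

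**Synopsis:** Section II states the problem and Section III the algorithm. Section IV proves the cubic law for angles, and Section V treats the AC equations. Proofs are in the appendices.

**Notation:** Products, powers, absolute values, inequalities and trigonometric functions of vectors are entrywise. The symbols $c,C$ denote positive absolute constants unless stated otherwise. A seminorm is *monotone* if $|g|\le|g'|$ implies $\|g\|\le\|g'\|$.

## II. Problem Statement

A network is a connected simple graph with buses $\mathcal N=\{1,\dots,N\}$, oriented lines $e=(n,m)\in\mathcal E$, and weights $w_e=w_{nm}=w_{mn}>0$. For $u\in\mathbb R^{\mathcal N}$ and $g\in\mathbb R^{\mathcal E}$, with $g_{mn}=-g_{nm}$, put
$$
(\nabla u)_e=u_n-u_m,\qquad (\operatorname{div}g)_n=\sum_m w_{nm}g_{nm},\qquad \mathcal D(u)=\sum_e w_e(\nabla u)_e^2 .
$$
The Laplacian is $L=\operatorname{div}\nabla$. Bus 1 is the reference and has angle zero. The set $\mathcal S$ consists of bus 1 and the PMU buses. The angles on $\mathcal S$ are given as real numbers and imposed as equality constraints.

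### A. Measurement Models

Until Section V, voltage magnitudes are known, as in [8]–[13]. We consider two models.

**(F) Line flows.** Active and reactive power are metered on each line. The two readings on a line have equal weight, and the admittances are arbitrary. After an affine change of the data, the cost is
$$
\sum_e w_e\,\big|z_e-e^{\mathrm i(\nabla\theta)_e}\big|^2,\qquad z_e\in\mathbb C. \tag{1}
$$

**(I) Injections.** The lines are lossless, and the active injection $P_n$ is given at every bus outside $\mathcal S$. The cost is
$$
\sum_{n\notin\mathcal S}\big(P_n-(\operatorname{div}\sin\nabla\theta)_n\big)^2. \tag{2}
$$
For $\mathcal S=\{1\}$ this is the lossless power flow problem.

**Assumption 1.** The target $\theta^\star$ takes the given values on $\mathcal S$, and its line angles $\delta=\nabla\theta^\star$ satisfy $\|\delta\|_\infty\le1$. In model (F), $\theta^\star$ is a constrained stationary point of (1), with residual $\rho=ze^{-\mathrm i\delta}-1$. In model (I), it is a zero of (2), and $\rho=0$.

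With exact data the target is the true state. With noisy data, the target of interest is the global minimizer.

### B. Worst-Case Formulation

Fix a model and a step-size. Call $\mathcal S$ *$\Delta$-safe* if the flat start converges, from exact data, to every state with $\|\nabla\theta^\star\|_\infty\le\Delta$. We study two quantities.

- $K^\star(N,\Delta)$ is the least $K$ such that every network on $N$ buses has a $\Delta$-safe set with at most $K$ buses besides the reference.
- $\Delta^\star(M,\Lambda)$ is the supremum of the $\Delta\le1$ for which $\{1\}$ is $\Delta$-safe on every network with at most $M$ lines and $w_{\max}/w_{\min}\le\Lambda$.

## III. The Flat-Start Gauss-Newton Algorithm

### A. Update Model

Let $T(\theta)$ minimize the cost obtained by linearizing the residuals at $\theta$, subject to the constraints on $\mathcal S$. Given a step-size $\alpha\in(0,1]$, the algorithm is
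$$
\theta^0=0,\qquad \theta^{k+1}=(1-\alpha)\theta^k+\alpha\big(T(\theta^k)+\xi^k\big). \tag{3}
$$
The perturbation $\xi^k$ vanishes on $\mathcal S$. In a gossip implementation such as [1], it is the difference between an agent's step and the exact one. It is zero except in Theorem 1 and Corollary 1. Unlike [1], we do not project the iterates onto a box.

### B. Electrical Network Model

For $g\in\mathbb R^{\mathcal E}$, let $u=Ug$ solve
$$
Lu=\operatorname{div}g\ \text{ off }\mathcal S,\qquad u=0\ \text{ on }\mathcal S,
$$
and put $\mathcal P=\nabla U$. Thus $Ug$ is the potential produced by a voltage source $g_e$ in each line when $\mathcal S$ is grounded. The map $\mathcal P$ is an orthogonal projection in $\ell_2(w)$.

The effective resistance of a line is $R_e=\max_u(\nabla u)_e^2/\mathcal D(u)$, and its leverage is $\tau_e=w_eR_e$. Foster's theorem states that $\sum_e\tau_e=N-1$ [17].

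Consider the random walk that moves from $n$ to $m$ with probability proportional to $w_{nm}$. Let $h_a(x)$ be the probability that the walk from $x$ visits $a$ strictly before it reaches $\mathcal S$. In particular, $h_a\equiv0$ for $a\in\mathcal S$. For $e=(n,m)$, put $h_e=h_n+h_m$. Define
$$
\Phi_{\mathcal S}(g)=\max_x\sum_e\tau_e|g_e|\,h_e(x)\ \le\ 2\sum_e\tau_e|g_e|. \tag{4}
$$
This index counts each bus once, however often the walk returns to it. It can be computed from inverses of grounded Laplacians.

## IV. Convergence Analysis

### A. Perturbed Recursion Analysis

The error after a step is the response of the network to the linearization errors on the lines.

**Lemma 1.** Let Assumption 1 hold. Put $s=\nabla\theta$ and $\epsilon=s-\delta$, and suppose that $\|s\|_\infty<\pi/2$. Then $T(\theta)$ is well defined, and $T(\theta)-\theta^\star=Ug$ with
$$
|g|\le\tfrac12(|\delta|+|\epsilon|)\epsilon^2+|\rho||\epsilon|+\tfrac12s^2|\mathcal Pg|. \tag{5}
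$$

*Proof.* See Appendix A.

Call a monotone seminorm $\|\cdot\|_*$ on $\mathbb R^{\mathcal E}$ *admissible* if, for all $g$,
$$
\|\mathcal Pg\|_\infty\le\|g\|_*,\qquad \|(\mathcal Pg)^2\|_*\le\|g\|_*^2. \tag{6}
$$

**Theorem 1 (Convergence from the flat start).** Let Assumption 1 hold, let $\|\cdot\|_*$ be admissible, and put
$$
b=|\delta|^3+|\rho||\delta|+|\rho|^2,\qquad \eta=\|b\|_*,\qquad \kappa=\sup_k\|\nabla\xi^k\|_* .
$$
If $\eta,\kappa\le1/200$, then (3) is well defined and
$$
\|\nabla(\theta^k-\theta^\star)\|_\infty\le(1-2\alpha/3)^k+\tfrac32\kappa. \tag{7}
$$
If in addition $\alpha=1$, $\rho=0$ and $\kappa=0$, the error is at most $\frac14(16\eta)^{2^{k-1}}$ for $k\ge1$.

*Proof.* See Appendix B.

### B. A Quadratic Inequality for All Networks

The norm $(\sum_ew_eg_e^2/w_{\min})^{1/2}$ is admissible, because it dominates $\|\cdot\|_\infty$ and $\mathcal P$ does not increase it. But it grows with the spread of the weights. The next theorem removes this dependence.

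**Theorem 2 (Network inequality).** For every network and every $\mathcal S$, there is an admissible seminorm such that
$$
\|g\|_*\le756\,\Phi_{\mathcal S}(g)\qquad\text{for all }g.
$$

*Proof.* See Appendix C.

Combining Theorems 1 and 2 with (4) gives a criterion with no condition number in it.

**Corollary 1.** Under Assumption 1, the conclusions of Theorem 1 hold whenever $\Phi_{\mathcal S}(b)\le c$ and $\sup_k\|\xi^k\|_\infty\le c/N$, with $\kappa\le CN\sup_k\|\xi^k\|_\infty$. In particular, for exact data and exact steps, no PMU is needed if
$$
\sum_e\tau_e|\delta_e|^3\le c/2 .
$$

The constants have not been optimized. For model (F) with exact data, exact steps and $\alpha=1$, Appendix C shows that $\Phi_{\mathcal S}(|\delta|^3)\le1/10$ is enough.

### C. Placement of PMUs

**Lemma 2.** For every network, every nonnegative $b\in\mathbb R^{\mathcal E}$ and every $\lambda>0$, there is a set $\mathcal S\ni1$ with
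$$
\Phi_{\mathcal S}(b)\le\lambda,\qquad |\mathcal S|-1\le\frac{288}{\lambda}\sum_e\tau_eb_e .
$$
A randomized procedure finds it with an expected $O(N)$ matrix inversions.

*Proof.* See Appendix D.

Take $b_e=3\Delta^3$. Then $C\Delta^3N$ PMUs serve all targets with $|\delta_e|\le\Delta\le1$ and $|\rho_e|\le\Delta^2$ simultaneously.

### D. The Cubic Law

The matching examples are rings with one weak line. Let $t_0\approx4.906$ be the root of $t+5\sin t$ in $(3\pi/2,2\pi)$.

**Lemma 3.** For each model and all sufficiently small $d>0$, there are a ring with $O(d^{-3})$ buses and a state with bus and line angles in $[-2d,2d]$ for which the following holds, with exact data and $\mathcal S=\{1\}$.

1. In model (F), for every $\alpha\in(0,1]$, the flat start converges to a strict local minimum with positive cost.
2. In model (I), with $\alpha=1$, it converges to a different power flow solution.

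In both cases the limiting error on one line is $t_0+o(1)$ as $d\to0$, which is about $-79^\circ$ modulo a full turn.

*Proof.* See Appendix E.

**Theorem 3 (Cubic law).** Consider model (F) with any $\alpha\in(0,1]$, or model (I) with $\alpha=1$. For all $N\ge2$ and $0<\Delta\le1$,
$$
\lfloor c\Delta^3N\rfloor\le K^\star(N,\Delta)\le C\Delta^3N. \tag{8}
$$
The lower bound holds on planar networks of maximum degree three, with all bus angles in $[-\Delta,\Delta]$. Moreover, for all $M,\Lambda\ge1$,
$$
c\,\big(M\min\{M,\Lambda\}\big)^{-1/6}\le\Delta^\star(M,\Lambda)\le C\,\big(M\min\{M,\Lambda\}\big)^{-1/6}. \tag{9}
$$

*Proof.* See Appendix F.

By (8), the threshold for needing no PMU is of order $N^{-1/3}$. By (9), it improves to $M^{-1/6}$ for comparable weights, but it still tends to zero. In model (F), damping changes neither exponent.

## V. Application: AC State Estimation and Power Flow

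We now iterate on angles and magnitudes together. As in the experiments of [1], the coordinates are polar and the start is $\theta=0$, $V=1$. Put
$$
p_{nm}=V_nV_m\sin(\theta_n-\theta_m),\qquad q_{nm}=V_n^2-V_nV_m\cos(\theta_n-\theta_m).
$$
The complex flow on a line with series admittance $Y_{nm}$ is $\overline{Y_{nm}}\,(q_{nm}-\mathrm ip_{nm})$. Magnitudes are given on a set $\mathcal V\ni 1$ of regulated or accurately metered buses, to which the PMU buses are added. They are imposed as constraints in every step. The two models become:

- **(F-AC)** least squares fitting of $(p_{nm},q_{nm})$ on every line $(n,m)$, with weight $w_{nm}$, for arbitrary lossy lines;
- **(I-AC)** the lossless AC power flow, with $\sum_mw_{nm}p_{nm}$ given off $\mathcal S$ and $\sum_mw_{nm}q_{nm}$ given off $\mathcal V$.

**Assumption 2.** From every bus, the random walk reaches $\mathcal V$ in at most $H$ steps on average, where $H\ge1$. The data are exact, $\alpha=1$, and $\|\nabla\theta^\star\|_\infty$ and $\|V^\star-1\|_\infty$ are at most $\Delta\le1$.

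**Theorem 4 (Square law).** There is $c_H>0$, depending only on $H$, with the following property. If Assumption 2 holds and
$$
\Delta^2\max\{1,\Phi_{\mathcal S}(\mathbf 1)\}\le c_H, \tag{10}
$$
then in both models every line angle error and magnitude error after $k$ steps is at most $2^{-2^k}$. Consequently $C_H\Delta^2N$ PMUs suffice on every such network. On some of these networks, $\lfloor c\Delta^2N\rfloor$ are necessary.

*Proof.* See Appendix G.

The exponent changes because the first step now also neglects the product of an angle and a magnitude deviation. The lower bound holds even when all magnitudes are given. In that case, inserting them into the starting point restores the cubic law.

## VI. Conclusions

The worst-case reach of the flat start is a power of the network size, with no dependence on conditioning. A fraction of order $\Delta^3$ of the buses must carry PMUs for the angle problem, and a fraction of order $\Delta^2$ for the AC problem. These are laws for the standard iteration, and other methods such as [9], [12] are not subject to the lower bounds. The constants proved here are too conservative for planning, and a particular network may need far fewer PMUs. Lossy injections and redundant mixtures of injections and flows are not covered.

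## Appendix A: Proof of Lemma 1

In model (F), the linearized cost is $\sum_ew_e\big((\nabla\theta')_e-s_e-\operatorname{Im}(z_ee^{-\mathrm is_e})\big)^2$ plus a constant. We have $ze^{-\mathrm is}=(1+\rho)e^{-\mathrm i\epsilon}$, and stationarity of $\theta^\star$ means $U\operatorname{Im}\rho=0$. Hence, for every $\theta$,
$$
T(\theta)-\theta^\star=Ug,\qquad g=\epsilon-\sin\epsilon+\operatorname{Im}\big(\rho(e^{-\mathrm i\epsilon}-1)\big). \tag{11}
$$
Thus $|g|\le|\epsilon|^3/6+|\rho||\epsilon|$.

In model (I), the Jacobian of the injections is the grounded Laplacian with weights $w\cos s>0$, so it is invertible. With $\epsilon^+=\nabla T(\theta)-\delta$, the Newton equation off $\mathcal S$ is
$$
\operatorname{div}(\epsilon^+\cos s)=\operatorname{div}(\sin\delta-\sin s+\epsilon\cos s). \tag{12}
$$
So $T(\theta)-\theta^\star=Ug$ and $\epsilon^+=\mathcal Pg$, where
$$
g=(\sin\delta-\sin s+\epsilon\cos s)+(1-\cos s)\epsilon^+ .
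$$
Taylor's theorem bounds the first bracket by $\frac12(|\delta|+|\epsilon|)\epsilon^2$, and $1-\cos s\le s^2/2$. ∎

## Appendix B: Proof of Theorem 1

Monotonicity and the inequality $2|fg|\le tf^2+g^2/t$, for $t>0$, give
$$
\|fg\|_*\le\|f^2\|_*^{1/2}\,\|g^2\|_*^{1/2}. \tag{13}
$$
Put $\beta_k=(1-\alpha)^k$, with $\beta_0=1$. We show by induction that
$$
\theta^k-\theta^\star=-\beta_k\theta^\star+Ug^k,\qquad r_k:=\|g^k\|_*\le1/20,
$$
starting from $g^0=0$.

Let $v=\mathcal Pg^k$. Then $|v|\le r_k$, $\epsilon=v-\beta_k\delta$ and $s=v+(1-\beta_k)\delta$. In particular $\|s\|_\infty<\pi/2$, so Lemma 1 applies and supplies $g$. Using $|\delta|\le1$ and $2|v|\delta^2\le v^2+|\delta|^3$, we get
$$
\tfrac12(|\delta|+|\epsilon|)\epsilon^2\le(2|\delta|+|v|)(v^2+\beta_k^2\delta^2)\le3v^2+3\beta_k|\delta|^3 .
$$
Therefore (5) yields
$$
|g|\le3v^2+3\beta_kb+|\rho||v|+(\delta^2+v^2)|\mathcal Pg|.
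$$
Since $\delta^4\le b$ and $|\rho|^2\le b$, it follows from (6) and (13) that
$$
(1-\sqrt\eta-r_k^2)\,\|g\|_*\le3r_k^2+3\beta_k\eta+\sqrt\eta\,r_k. \tag{14}
$$
The last term is absent if $\rho=0$. The factor on the left is at least $0.92$, so $\|g\|_*\le r_k/3+4\beta_k\eta$.

Because $\xi^k=U\nabla\xi^k$, we may take $g^{k+1}=(1-\alpha)g^k+\alpha(g+\nabla\xi^k)$. Then
$$
r_{k+1}\le(1-\alpha)r_k+\alpha\big(r_k/3+4\beta_k\eta+\kappa\big)\le1/20,
$$
which closes the induction. Solving this recursion gives
$$
r_k\le12\eta\big((1-2\alpha/3)^k-\beta_k\big)+\tfrac32\kappa .
$$
The line error is at most $\beta_k+r_k$, and $12\eta\le1$, so (7) follows.

If $\alpha=1$, $\rho=0$ and $\kappa=0$, then (14) gives $r_1\le4\eta$ and $r_{k+1}\le4r_k^2$ for $k\ge1$. This proves the last claim. ∎

## Appendix C: Proof of Theorem 2

For $A\supseteq\mathcal S$, let $G_A$ be the inverse of the principal submatrix of $L$ indexed by $\mathcal N\setminus A$, extended by zero. It is symmetric and nonnegative. Write $G=G_{\mathcal S}$, so that $h_a(x)=G(x,a)/G(a,a)$ for $a\notin\mathcal S$. We use three standard facts [17], [18].

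- *Maximum principle.* If $Lu\ge0$ off $A$ and $u\ge0$ on $A$, then $u\ge0$.
- *Representation.* Every $u$ equals $G_ALu$ plus the harmonic extension of $u|_A$.
- *Kron reduction.* There are $c_{aa'}=c_{a'a}\ge0$, for $a,a'\in A$, such that every $u$ harmonic off $A$ satisfies $(Lu)_a=\sum_{a'}c_{aa'}(u_a-u_{a'})$ and $\mathcal D(u)=\sum_{\{a,a'\}}c_{aa'}(u_a-u_{a'})^2$.

We also use the identity
$$
\sum_mw_{nm}(u_n-u_m)^2=2u_n(Lu)_n-(L(u^2))_n. \tag{15}
$$

Let $i^x_e=w_e(G(x,n)-G(x,m))$ be the unit current from $x$ to $\mathcal S$. Summation by parts gives $(Ug)_x=\sum_ei^x_eg_e$. Define the monotone seminorms
$$
\mathsf X(g)=\max_x\sum_e|i^x_e||g_e|,\qquad
\mathsf W_A(g)=\max_x\sum_nG_A(x,n)\sum_mw_{nm}|g_{nm}|,
$$
and put $[g]_A=\max\{\mathsf X(g),\mathsf W_A(g)\}$. Note that $\|Ug\|_\infty\le\mathsf X(g)$. The double sum in $\mathsf W_A$ is the expected total of $|g|$ over the steps of the walk from $x$ until it reaches $A$.

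Call $A\supseteq\mathcal S$ *sparse* if $\sum_{a\in A}h_a(x)\le6$ for all $x$. The set $\mathcal S$ itself is sparse.

### A. Quadratic Variation

Let $u=Ug$. Multiply (15) by $G_A(x,n)$ and sum over $n$. Since $Lu=\operatorname{div}g$ off $A$, the first term on the right contributes at most $2\|u\|_\infty\mathsf W_A(g)$. By the representation formula for $u^2$, the second contributes at most $\|u\|_\infty^2$. Hence
$$
\mathsf W_A\big((\mathcal Pg)^2\big)\le3[g]_A^2,\qquad \|(\mathcal Pg)^2\|_\infty\le4[g]_A^2. \tag{16}
$$

### B. Comparison of Currents with the Stopped Walk

We claim that, for sparse $A$ and every $f\in\mathbb R^{\mathcal E}$,
$$
\mathsf X(f)\le13\,\mathsf W_A(f)+6\|f\|_\infty. \tag{17}
$$

Fix $x\notin\mathcal S$ and put $\varphi=G(x,\cdot)$. For $t>0$, let $\psi^t$ be harmonic off $A$ and equal to the indicator of $\{\varphi>t\}$ on $A$. The representation formula gives
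$$
\varphi=G_A(x,\cdot)+\int_0^\infty\psi^t\,dt. \tag{18}
$$
The first term satisfies $\sum_ew_e|(\nabla G_A(x,\cdot))_e||f_e|\le\mathsf W_A(f)$.

Now let $\psi=\psi^t$. Since $0\le\psi\le1$,
$$
|\psi_n-\psi_m|\le\psi_n(1-\psi_n)+\psi_m(1-\psi_m)+(\psi_n-\psi_m)^2 .
$$
The function $\psi(1-\psi)$ vanishes on $A$. By (15), its Laplacian at $n\notin A$ is $\sum_mw_{nm}(\psi_n-\psi_m)^2$. It is therefore a nonnegative combination of the functions $G_A(n,\cdot)$, with total coefficient at most $2\mathcal D(\psi)$. Consequently
$$
\sum_ew_e|(\nabla\psi)_e||f_e|\le\big(2\mathsf W_A(f)+\|f\|_\infty\big)\mathcal D(\psi). \tag{19}
$$

It remains to integrate the energies. By Kron reduction,
$$
\int_0^\infty\mathcal D(\psi^t)\,dt=\sum_{a\in A\setminus\mathcal S}\ \sum_{a'\in A}c_{aa'}(\varphi_a-\varphi_{a'})_+ .
$$
The maximum principle off $\mathcal S\cup\{a\}$ gives $\varphi\ge\varphi_ah_a$. As $h_a$ is harmonic off $A$, the inner sum is at most
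$$
\varphi_a\sum_{a'}c_{aa'}\big(1-h_a(a')\big)=\varphi_a(Lh_a)_a=\frac{G(x,a)}{G(a,a)}=h_a(x).
$$
The integral is thus at most 6. Together with (18) and (19), this proves (17).

Combining (16) and (17), every sparse $A$ satisfies
$$
[(\mathcal Pg)^2]_A\le63\,[g]_A^2. \tag{20}
$$

### C. The Seminorm

Define
$$
[g]=\inf\Big\{\sum_A[g^A]_A:\ g=\sum_Ag^A\Big\},
$$
where the sums run over all sparse sets. This is a monotone seminorm that dominates $\mathsf X$, so $\|\mathcal Pg\|_\infty\le2[g]$.

Take a decomposition of $g$ and numbers $\lambda_A>[g^A]_A$ with sum $\lambda$. The Cauchy-Schwarz inequality gives
$$
(\mathcal Pg)^2\le\lambda\sum_A(\mathcal Pg^A)^2/\lambda_A. \tag{21}
$$
By (20), $[(\mathcal Pg)^2]\le63\lambda^2$. Taking the infimum gives $[(\mathcal Pg)^2]\le63[g]^2$. Thus $\|\cdot\|_*=63[\cdot]$ is admissible.

### D. Decomposition by Sampling

It remains to show that $[g]\le12\,\Phi_{\mathcal S}(g)$. We first prove
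$$
|i^x_e|\le\tau_eh_e(x). \tag{22}
$$
For $e=(n,m)$, let $v=G(\cdot,n)-G(\cdot,m)$, so that $i^x_e=w_ev_x$. Then $v_n\ge0\ge v_m$ and $\mathcal D(v)=v_n-v_m$. The definition of $R_e$ gives $v_n-v_m\le R_e$. Hence $|v|\le R_eh_e$ on $\mathcal S\cup\{n,m\}$, and the maximum principle extends this to all buses.

Lines with both ends in $\mathcal S$ contribute nothing to $[g]_{\mathcal S}$ or to $\Phi_{\mathcal S}(g)$, so we may assume that $g$ vanishes on them. Normalize $\Phi_{\mathcal S}(g)=1$. Taking $x$ in (4) to be an end of $e$ outside $\mathcal S$ shows that $\tau_e|g_e|\le1$.

Form a random set $F_0$ by including each line $e$ independently with probability $\tau_e|g_e|$. Keep $e=(n,m)\in F_0$ if
$$
\sum_{e'\in F_0\setminus\{e\}}\big(h_{e'}(n)+h_{e'}(m)\big)\le4,
$$
and let $F$ be the set of kept lines. The displayed sum is independent of the event $e\in F_0$ and has mean at most 2. By Markov's inequality, $\Pr(e\in F)\ge\tau_e|g_e|/2$.

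Let $A$ consist of $\mathcal S$ and the ends of the lines in $F$. The function $\sum_{e\in F}h_e$ is harmonic off $A$, vanishes on $\mathcal S$, and is at most $4+2$ at those ends. It is therefore at most 6 everywhere, and $A$ is sparse.

Let $\chi^F_e=1/\tau_e$ on $F$ and $\chi^F_e=0$ elsewhere. Then $\mathsf W_A(\chi^F)=0$, because both ends of each line of $F$ lie in $A$. Also $\mathsf X(\chi^F)\le6$ by (22). Since $|g|\le2\,\mathbb E\chi^F$, we conclude that $[g]\le12$. As $63\cdot12=756$, the theorem follows. ∎

For the remark after Corollary 1, equation (11) gives $[g^1]\le2\Phi_{\mathcal S}(|\delta|^3)\le1/5$ and $[g^{k+1}]\le21[g^k]^3$ for $k\ge1$. Hence $[g^k]\to0$.

## Appendix D: Proof of Lemma 2

The proof samples repeatedly from the buses not yet served, much as in the iterated rounding of [16]. Put $\mu_n=\sum_{e\ni n}\tau_eb_e$. Then $\Phi_{\mathcal S}(b)=\max_x\sum_n\mu_nh_n(x)$ and $\mu(\mathcal N)=2\sum_e\tau_eb_e$. Let $\mathcal N_0=\{n:\mu_n>0\}$ and $\omega_j=24\cdot2^j/\lambda$.

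At stage $j$, put each $n\in\mathcal N_j$ into $\mathcal S_j$ independently with probability $1-e^{-\omega_j\mu_n}$. Let $h^j_n$ be the hitting probabilities for the grounded set $\mathcal S_j\cup\{1\}$, and put $\Psi_j=\sum_{n\in\mathcal N_j}\mu_nh^j_n$.

Fix a trajectory of the walk, and list the buses of $\mathcal N_j$ as $n_1,n_2,\dots$ in order of first visit. Bus $n_l$ is visited before the grounded set only if none of $n_1,\dots,n_l$ was selected. Moreover,
$$
\sum_l\mu_{n_l}e^{-\omega_j(\mu_{n_1}+\dots+\mu_{n_l})}\le\int_0^\infty e^{-\omega_jt}\,dt=1/\omega_j .
$$
Averaging over trajectories gives $\mathbb E\Psi_j(x)\le1/\omega_j$ for every $x$.

Let $\mathcal N_{j+1}=\{x\in\mathcal N_j:\Psi_j(x)>12/\omega_j\}$. Then $\mathbb E\mu(\mathcal N_{j+1})\le\mu(\mathcal N_j)/12$ and $\mathbb E|\mathcal S_j|\le\omega_j\mu(\mathcal N_j)$. With probability at least $1/3$, both
$$
\mu(\mathcal N_{j+1})\le\mu(\mathcal N_j)/4\qquad\text{and}\qquad|\mathcal S_j|\le3\omega_j\mu(\mathcal N_j).
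$$
Resample until this happens. The sets $\mathcal N_j$ strictly decrease, so there are at most $N$ stages.

The function $\sum_{n\in\mathcal N_j\setminus\mathcal N_{j+1}}\mu_nh^j_n$ is at most $12/\omega_j$ on $\mathcal N_j\setminus\mathcal N_{j+1}$. By the maximum principle, it obeys this bound everywhere. Let $\mathcal S=\{1\}\cup\bigcup_j\mathcal S_j$. Enlarging the grounded set can only decrease hitting probabilities, so
$$
\Phi_{\mathcal S}(b)\le\sum_j\frac{12}{\omega_j}\le\lambda,\qquad
|\mathcal S|-1\le\sum_j3\omega_j4^{-j}\mu(\mathcal N)\le\frac{144\,\mu(\mathcal N)}{\lambda}.
$$
∎

## Appendix E: Proof of Lemma 3

The ring has $\nu=3J$ strong lines of weight 1 and one weak line of weight $5/\nu$, all oriented along the cycle. Bus 1 is an end of the weak line. The true line angles repeat the pattern $(2d,-d,-d)$ on the strong lines and vanish on the weak line. Write $t$ for the error on the weak line.

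On any ring with positive weights,
$$
(\mathcal Pg)_e=g_e-\frac{w_e^{-1}}{\sum_{e'}w_{e'}^{-1}}\sum_{e'}g_{e'},\qquad\text{so}\quad\|\mathcal Pg\|_1\le2\|g\|_1. \tag{23}
$$
For our weights, the fraction is $1/6$ on the weak line and $5/(6\nu)$ on each strong line. Asymptotic notation refers to $d\to0$ and is uniform in $\alpha$.

### A. Line Flows with Any Step-Size

Let $J$ be the least multiple of 5 with $Jd^3\ge200$, so that $Jd^3\le201$ for small $d$. By (11), the errors obey $\epsilon^+=\epsilon-\alpha\mathcal P\sin\epsilon$. They sum to zero. By (23), they take only two values on the strong lines. We can thus write them as $-2y-t/\nu$ on $J$ lines and $y-t/\nu$ on $2J$ lines. Initially $(y,t)=(d,0)$.

The weak line obeys
$$
t^+=t+\tfrac\alpha6\Big(J\big(\sin(-2y-t/\nu)+2\sin(y-t/\nu)\big)-5\sin t\Big). \tag{24}
$$
Suppose that $0\le y\le d$ and $-1\le t\le207$. Subtracting the two strong-line updates and using the mean value theorem gives
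$$
(1-\alpha)y\le y^+\le(1-\alpha/2)y.
$$
Expanding the sines in (24) gives
$$
t^+=t-\tfrac\alpha6(t+5\sin t)+\tfrac\alpha6\big(Jy^3+O(d^2)\big). \tag{25}
$$
The map $t\mapsto t-\frac\alpha6(t+5\sin t)$ is nondecreasing. Evaluating (25) at the endpoints, and using $3\pi/2<5$, shows that $[-1,207]$ and $[3\pi/2,207]$ are both invariant.

Let $k_0=\lceil1/\alpha\rceil$. If $t$ stayed below $3\pi/2$ through step $k_0$, then by (25) its value at that step would be at least
$$
\frac\alpha6\sum_{k<k_0}\big(200(1-\alpha)^{3k}-10\big)\ge\frac16\Big(200\,\frac{1-e^{-3}}3-20\Big)>\frac{3\pi}2,
$$
a contradiction. So $t$ enters $[3\pi/2,207]$ and stays there.

Since $y\to0$, equation (24) becomes $t^+=t-\frac\alpha6\phi(t)$ up to a term that vanishes as $k\to\infty$, where $\phi(t)=5\sin t+\nu\sin(t/\nu)$. On $[3\pi/2,207]$, the function $\phi$ has a single zero $t^\dagger=t_0+o(1)$. It is negative before this zero and positive after it. The limiting map is continuous and nondecreasing, so $\phi(\limsup t)\le0\le\phi(\liminf t)$. Hence $t\to t^\dagger$.

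The limit is a fixed point, hence stationary, and its cost is positive. Its Hessian is the grounded Laplacian with weights $2w\cos\epsilon>0$, so it is a strict local minimum.

### B. A Trapping Region for Undamped Steps

Let $\alpha=1$. For later use, allow strong weights $1+o(1)$, with $\nu\to\infty$. Suppose that some iterate satisfies
$$
t=t_0+o(1),\qquad\text{all strong-line errors are }O(1/\nu). \tag{26}
$$
We show that the iteration fails in both models.

*Model (F).* If $t\in[3\pi/2,2\pi]$ and the strong-line errors are $O(1/\nu)$, then (11) and (23) give
$$
t^+=\tfrac56(t-\sin t)+o(1)\in[4.75,\,5.3].
$$
The new strong-line errors are at most $7/\nu$. Thus $t$ remains in $[4.75,5.3]$ forever.

*Model (I).* Put angle $t'$ on the weak line and $\arcsin\big(\sin\delta_e+5\sin t'/(\nu w_e)\big)$ on each strong line. This adds a constant circulation to the true flows, so it preserves the injections. The angles sum to $t'+5\sin t'+o(1)$, uniformly in $t'$. The sum therefore vanishes for some $t'=t_0+o(1)$. This gives the line angles $s^\dagger$ of a second solution.

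By (26), the current line angles satisfy $\|s-s^\dagger\|_2=o(1)$. Also $\cos t_0>0.19$. Apply (12) with $s^\dagger$ in place of $\delta$, and (23) with weights $w\cos s$. As long as $\cos s\ge0.1$, this gives
$$
\|s^+-s^\dagger\|_2\le\|s^+-s^\dagger\|_1\le10\|s-s^\dagger\|_2^2 .
$$
Hence the iterates converge to $s^\dagger$.

### C. Injections

Let $J$ be a multiple of 5 nearest to $6t_0/d^3$. The first iterate has line angles $\mathcal P\sin\delta$, and
$$
\sum_e\sin\delta_e=J(\sin2d-2\sin d)=-6t_0+o(1).
$$
Since $\sin\delta_e-\delta_e=O(1/\nu)$, equation (23) shows that the first iterate satisfies (26). ∎

## Appendix F: Proof of Theorem 3

The upper bound in (8) follows from Corollary 1, Lemma 2 with $b_e=\Delta^3$, and Foster's theorem.

For the lower bound, take $d=\min\{\Delta/2,d_0\}$, with $d_0$ small enough for Lemma 3. Form $\lfloor N/(\nu+2)\rfloor\ge\lfloor c\Delta^3N\rfloor$ copies of the ring. Arrange the remaining buses in a path containing the reference. Join each ring to a different bus of the path by one line, attached at an end of its weak line. The network is planar and has maximum degree at most three.

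With fewer PMUs than rings, some ring contains no bus of $\mathcal S$. Give that ring the state of Lemma 3, and set all other angles to zero. In either model, the equations for a step say that a certain line vector has zero divergence off $\mathcal S$. Summing over the ring shows that this vector vanishes on the joining line. The ring therefore evolves exactly as in isolation, and the other angles remain zero. By Lemma 3, $\mathcal S$ is not $\Delta$-safe.

For the lower bound in (9), apply Theorem 1 with the two admissible seminorms of Section IV-B. They give $\eta\le CM\Delta^3$ and $\eta\le\sqrt{\Lambda M}\,\Delta^3$, and we use the smaller.

For the upper bound, give the weak line weight 1. Replace the strong path by $l=\lceil\nu/(5\Lambda)\rceil$ parallel copies, with line weights $\nu/(5l)\in[1,\Lambda]$. By symmetry and uniqueness of each step, all copies evolve alike, and the iteration is that of the ring. The network has at most $\nu^2/(5\Lambda)+\nu+1$ lines. Since $\nu=O(d^{-3})$, this is at most $M$ for $d=C(M\min\{M,\Lambda\})^{-1/6}$. If that value exceeds $d_0$, the bound follows from $\Delta^\star\le1$. ∎

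## Appendix G: Proof of Theorem 4

In the first three parts, constants may depend on $H$.

### A. A Stronger Norm

Put $\Phi_1=\max\{1,\Phi_{\mathcal S}(\mathbf 1)\}$. With the sparse sets of Appendix C, define
$$
\langle f\rangle=\inf\Big\{\Phi_1\|f^0\|_\infty+\sum_A\big(\mathsf W_A(f^A)+\|f^A\|_\infty\big):\ f=f^0+\sum_Af^A\Big\}.
$$
This is a monotone norm with $\|f\|_\infty\le\langle f\rangle$ and $\langle\mathbf 1\rangle\le\Phi_1$. By (17) and Appendix C-D, $[f]\le13\langle f\rangle$. By (16) and (21),
$$
\langle(\mathcal Pg)^2\rangle\le7[g]^2\le C\langle g\rangle^2. \tag{27}
$$

### B. Response of the Magnitudes

For $y\in\mathbb R^{\mathcal N}$, put $\tilde y_e=|y_n|+|y_m|$. Suppose that $y=0$ on $\mathcal V$ and that $|(Ly)_n|\le\sum_mw_{nm}|f_{nm}|$ off $\mathcal V$. We claim that
$$
\langle\tilde y^2\rangle\le C\langle f\rangle^2. \tag{28}
$$

Let $e_0,e_1,\dots$ be the lines crossed by the unstopped walk, and let $\sigma_A$ be its hitting time of a set $A$. Put $(Q_jf)_n=\mathbb E_n|f_{e_j}|$. Markov's inequality and the Markov property give $\Pr_n(\sigma_{\mathcal V}>j)\le\pi_j^2$, where $\pi_j^2=2^{-\lfloor j/\lceil2H\rceil\rfloor}$.

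The representation formula gives $|y_n|\le\mathbb E_n\sum_{j<\sigma_{\mathcal V}}|f_{e_j}|$. Applying Cauchy-Schwarz twice,
$$
y_n^2\le\Big(\sum_j\pi_j\,(Q_j(f^2))_n^{1/2}\Big)^2\le C\sum_j\pi_j\,(Q_j(f^2))_n .
$$
For any $g$, we have $\|\widetilde{Q_jg}\|_\infty\le2\|g\|_\infty$. The Markov property also gives
$$
\mathsf W_A(\widetilde{Q_jg})\le2\max_x\mathbb E_x\sum_{l=0}^{\sigma_A}|g_{e_{l+j}}|\le2\mathsf W_A(g)+2(j+1)\|g\|_\infty .
$$
Hence $\langle\widetilde{Q_jg}\rangle\le(2j+4)\langle g\rangle$. Since $\sum_j(2j+4)\pi_j\le C$ and $\langle f^2\rangle\le\langle f\rangle^2$, inequality (28) follows.

### C. The Recursion

For a line, put $\zeta=(\theta_n-\theta_m,V_n,V_m)$ and $E_e=\|\zeta-\zeta^\star\|_1$. Let $\Gamma(\zeta)=(p_{nm},q_{nm})$. The derivative of $\Gamma$ at the flat point is the map $\Gamma'_0(t,v,v')=(t,v-v')$.

Assume that $\|E\|_\infty\le1$, and mark the next iterate with a plus sign. By Taylor's theorem, the linearized residual is
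$$
\Gamma(\zeta)+\Gamma'(\zeta)(\zeta^+-\zeta)-\Gamma(\zeta^\star)=\Gamma'_0(\zeta^+-\zeta^\star)+O(f_e),
$$
where $f=E^2+(\Delta+E)E^+$.

In (I-AC), the weighted sums of these residuals vanish at the relevant buses, and the first component is antisymmetric in $(n,m)$. In (F-AC), the normal equations multiply them by $\Gamma'(\zeta)^T=\Gamma_0'^T+O(\Delta+E_e)$, and the angles enter only through their differences. In both cases we obtain
$$
\theta^+-\theta^\star=Ug\quad\text{with }|g|\le Cf,\qquad
|(L(V^+-V^\star))_n|\le C\sum_mw_{nm}|f_{nm}|\quad(n\notin\mathcal V),
$$
with $V^+=V^\star$ on $\mathcal V$.

Put $r=\langle E^2\rangle^{1/2}$. Then (27), (28) and (13), which holds for any monotone seminorm, give
$$
r^+\le C\langle f\rangle\le Cr^2+C\big(\Delta\sqrt{\Phi_1}+r\big)r^+ . \tag{29}
$$
A solution of the homogeneous step equations satisfies the same estimate without the term $Cr^2$. When $\Delta\sqrt{\Phi_1}+r$ is small, that solution must vanish, so the step exists and is unique. Then (29) gives $r^+\le C'r^2$, with $C'\ge1$.

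At the flat start, $r\le3\Delta\sqrt{\Phi_1}$. For small $c_H$, induction yields $\|E\|_\infty\le r\le2^{-2^k}$ after $k$ steps.

If $\Delta^2\le c_H$, Lemma 2 with $b=\mathbf 1$ and $\lambda=c_H/\Delta^2$ achieves (10) with $C_H\Delta^2N$ PMUs. Otherwise, take $\mathcal S=\mathcal N$.

### D. Necessity

Use the ring of Appendix E, with all magnitudes given. Let $V^\star=1+d$ at the bus between the two lines of angle $-d$ in each pattern, and $V^\star=1$ elsewhere. Let $J$ be an integer nearest to $3t_0/d^2$.

In both models, the first step makes the magnitudes exact and produces the line angles $\mathcal Pp^\star$, where $p^\star$ is the vector of true values $p_{nm}$. Here
$$
\sum_ep^\star_e=J\big(\sin2d-2(1+d)\sin d\big)=-6t_0+o(1),\qquad p_e^\star-\delta_e=O(1/\nu).
$$
So the first iterate satisfies (26). All later steps are those of model (F) or (I), with strong weights $1+O(d)$, and they fail by Appendix E-B. The ring has $O(d^{-2})$ buses. The construction of Appendix F therefore requires $\lfloor c\Delta^2N\rfloor$ PMUs. ∎

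## References

[1] X. Li and A. Scaglione, "Convergence and applications of a gossip-based Gauss-Newton algorithm," *IEEE Trans. Signal Process.*, 2013. arXiv:1210.0056.

[2] X. Li, A. Scaglione, and T.-H. Chang, "A framework for phasor measurement placement in hybrid state estimation via Gauss-Newton," *IEEE Trans. Power Syst.*, 2014.

[3] F. C. Schweppe and J. Wildes, "Power system static-state estimation, Part I: Exact model," *IEEE Trans. Power App. Syst.*, 1970.

[4] W. F. Tinney and C. E. Hart, "Power flow solution by Newton's method," *IEEE Trans. Power App. Syst.*, 1967.

[5] F. F. Wu, "Theoretical study of the convergence of the fast decoupled load flow," *IEEE Trans. Power App. Syst.*, 1977.

[6] R. Y. Zhang, J. Lavaei, and R. Baldick, "Spurious local minima in power system state estimation," *IEEE Trans. Control Netw. Syst.*, 2019.

[7] A. J. Korsak, "On the question of uniqueness of stable load-flow solutions," *IEEE Trans. Power App. Syst.*, 1972.

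[8] I. Guzel and R. Y. Zhang, "Power system state estimation by phase synchronization and eigenvectors," arXiv:2409.12828, 2024.

[9] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762, 2026.

[10] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," *Proc. Natl. Acad. Sci.*, 2013.

[11] S. Jafarpour and F. Bullo, "Synchronization of Kuramoto oscillators via cutset projections," *IEEE Trans. Autom. Control*, 2019.

[12] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, "Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation," *SIAM Review*, 2022.

[13] I. Bačić, C. Hartmann, P. C. Böttcher, D. Gross, A. Benigni, and D. Witthaut, "Linear approximations provide rigorous conditions for phase locking in oscillator networks and power grids," arXiv:2610.24595, 2026.

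[14] R. Tevzadze, "Solvability of backward stochastic differential equations with quadratic growth," *Stochastic Process. Appl.*, 2008.

[15] H. Koch and D. Tataru, "Well-posedness for the Navier-Stokes equations," *Adv. Math.*, 2001.

[16] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. ACM STOC*, 2020.

[17] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[18] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, 2013.
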